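# The Price of Sparsity in $\mathrm{SVM}^{\mathrm{tight}}_{\mathrm{pAUC}}$: The Iteration Exponent of the $\ell_1$-Regularized Cutting-Plane Method at Low False Positive Rates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The partial area under the ROC curve between false positive rates $\alpha$ and $\beta$ is a standard performance measure in applications that also call for sparse models. Narasimhan and Agarwal (2013) optimize it with a cutting-plane method whose iteration bound, under $\ell_2$ regularization, is at most linear in the number $d$ of bounded features. They observed that the method slows down under $\ell_1$ regularization. We determine how far their guarantee can be extended to this case. For features in $[-1,1]$, regularization parameter $C$ and tolerance $\epsilon$, let

$$\rho=\frac{\beta}{\beta-\alpha},\qquad \sigma=\Big(\frac{\rho C}{\epsilon}\Big)^2\ln\frac2\beta .$$

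The $\ell_1$-regularized method always stops within $1+(2d+1)^{\lceil128\sigma\rceil}$ iterations. Our main result shows that this exponent is optimal up to an absolute constant. For fixed rational $\alpha<\beta\le 1/10$, fixed $\epsilon\le1/5$, and fixed $C$ with $\rho C$ and $\rho C/\epsilon$ above absolute constants, there are samples of size $O(d)$ that require $d^{\Omega(\sigma)}$ iterations as $d\to\infty$. We assume that the first iteration, where all scores are zero, selects negatives by index. In every later iteration that we count, the linear program has a unique solution and the most-violated constraint is unique. In the same parameter range, we show that $\Theta(\sigma)$ is also the worst-case number of features needed by an $\epsilon$-optimal model.

**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**Keywords:** Partial AUC, Sparsity, Cutting-Plane Method, Lower Bounds

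## 1. INTRODUCTION

In drug discovery, gene ranking and medical diagnosis, a scoring function is often judged by a narrow portion of its ROC curve, and is expected to use few features. The $\mathrm{SVM}^{\mathrm{tight}}_{\mathrm{pAUC}}$ method of Narasimhan and Agarwal [6] addresses the first requirement by minimizing a convex upper bound on the partial AUC risk. With the $\ell_2$ regularizer and features in $[-1,1]^d$, its cutting-plane solver needs $O(\rho^2Cd/\epsilon)$ iterations, plus a logarithmic term. For a range $[0,\beta]$ this bound does not depend on $\beta$, which is one of the method's main gains over its predecessor.

For the second requirement, [6] replaces the regularizer by the $\ell_1$ norm. The authors found the cutting-plane solver slow in this setting, pointed to the cost of solving a linear program (LP) in each iteration, and moved to a projected subgradient method. This leaves open whether their iteration guarantee survives, in which case a fast LP solver would remove the difficulty.

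In this paper, we show that it does not survive, and we identify what replaces it. Fix the parameters in the range described in the abstract (condition (A) below), and let the first iteration break its tie by index. Then the worst-case number of iterations grows as

$$d^{\,\Theta\left((\rho C/\epsilon)^2\ln(2/\beta)\right)}\qquad(d\to\infty).$$

Thus $C$, $1/\epsilon$ and $\rho$ move from the coefficient of the polynomial into its degree. The dependence on $\beta$ also returns, in the degree, even when $\alpha=0$. The lower bound applies to every exact LP solver, and all the iterates it counts are more than $\epsilon$ from optimal. Its constants are large, so it is a statement about worst-case guarantees and not a prediction for a particular data set.

**Related Work.** For $\ell_2$ regularization, Zhang, Saha and Vishwanathan [14] proved an $\Omega(1/\epsilon)$ lower bound for cutting-plane training, including for multivariate performance measures. With an LP as master problem, the algorithm is an instance of Kelley's method [4]. Nemirovski's example (see [7, §3.3.2]) shows that Kelley's method can be exponential in the dimension. That example uses a non-polyhedral function on a Euclidean ball and chooses adversarially among the minimizers of each master problem. Warmuth, Glocer and Rätsch [10] showed that LPBoost can need a number of iterations linear in the sample size. Zhang and Sandholm [12] gave lower bounds for the double oracle algorithm, some without adversarial ties, which are exponential in the size of a succinctly described game. None of these results determines the dependence on $d$ for an $\ell_1$-regularized SVM at fixed accuracy, or the effect of the false positive range.

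Our upper bound applies Maurey's sampling argument [8], whose use for covering linear classes is standard [13]. Shalev-Shwartz, Srebro and Zhang [9] established the quadratic trade-off between sparsity and accuracy for averages of Lipschitz losses. Theorem 2 adds the dependence on the false positive range. The main contribution is Theorem 3. Its proof uses four classical devices: lexicographic perturbation [2], cuts that exclude a partial assignment [1], flow formulations of code trellises [11, 3], and Cauchy matrices [5].

**Organization.** Section 2 fixes notation and reviews the algorithm. Section 3 proves the upper bound and characterizes the attainable sparsity. Section 4 states the lower bound and develops its three ingredients. Section 5 assembles the hard sample.

## 2. PRELIMINARIES AND BACKGROUND

### 2.1 Problem Setup

A sample consists of positives $x_1^+,\dots,x_m^+$ and negatives $x_1^-,\dots,x_n^-$ in $[-1,1]^d$. We take $j_\alpha=n\alpha$ and $\ell=n\beta$ to be integers, so that $\rho=\ell/(\ell-j_\alpha)$.

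A constraint of $\mathrm{SVM}^{\mathrm{tight}}_{\mathrm{pAUC}}$ is indexed by a set $z$ of $\ell$ negatives and an ordering of the positives together with $z$. Put $\pi_{ij}=1$ if $x_i^+$ is placed below $x_j^-$, and $\pi_{ij}=0$ otherwise. The constraint is $\xi\ge H_{z,\pi}(w)$, where

$$H_{z,\pi}(w)=\frac{\rho}{m\ell}\sum_{i=1}^m\Big[\Big(\sum_{j\in z}\pi_{ij}-j_\alpha\Big)_+-\sum_{j\in z}\pi_{ij}\,w^\top(x_i^+-x_j^-)\Big].$$

Note that $0\le H_{z,\pi}(0)\le1$. The surrogate and the $\ell_1$-regularized objective are

$$L(w)=\max_{z,\pi}H_{z,\pi}(w)\ge0,\qquad J(w)=\|w\|_1/C+L(w).$$

We call $w$ *$\epsilon$-optimal* if $J(w)\le\min J+\epsilon$. Our upper bounds hold for all parameters. Our lower bounds assume

$$\alpha,\beta\in\mathbb Q,\quad 0\le\alpha<\beta\le\tfrac1{10},\quad 0<\epsilon\le\tfrac15,\quad \rho C\ge\max\{8,\,2^{22}\epsilon\}.\tag{A}$$

We write $\lambda=\rho C/2$. A *sign* is a uniform random element of $\{-1,1\}$.

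### 2.2 Quick Review of the Cutting-Plane Method [6]

With the $\ell_1$ regularizer, Algorithm 1 of [6] starts from an empty working set and repeats the following steps.

1. Minimize $\|w\|_1+C\xi$ subject to $\xi\ge0$ and the constraints in the working set.
2. Add a most-violated constraint, that is, one with $H_{z,\pi}(w)=L(w)$.
3. Stop if $L(w)\le\xi+\epsilon$.

The set $z$ in step 2 is found by sorting scores. The first iterate is $w=0$, so on every sample the first sort sees $n$ zeros. We assume that it selects the first $\ell$ negatives. Any other fixed selection is equivalent after relabeling. We need no assumption about later ties.

**A Single Positive.** Our hard samples have one positive, at the origin. Put $h_j=1+\rho\,w^\top x_j^-$. If $I$ is the set of negatives that a constraint places above the positive, then $|I|\le\ell$ and

$$H_{z,\pi}(w)=\Big[\frac{(|I|-j_\alpha)_+}{\ell-j_\alpha}-\frac{|I|}{\ell}\Big]+\frac1\ell\sum_{j\in I}h_j .$$

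The bracket is nonpositive, and it vanishes when $|I|=\ell$. This gives two facts.

- **(F1)** $L(w)$ is at least the average of any $\ell$ of the $h_j$, and at most $\frac1\ell\sum_{j=1}^n(h_j)_+$.
- **(F2)** If $\ell$ of the $h_j$ are positive and strictly larger than all the others, their average is the unique most-violated constraint.

## 3. UPPER BOUND AND CHARACTERIZATION OF THE ATTAINABLE SPARSITY

Define the seminorm

$$N(v)=\rho\Big[\frac1m\sum_i|v^\top x_i^+|+\max_{|z|=\ell}\frac1\ell\sum_{j\in z}|v^\top x_j^-|\Big].$$

Every $H_{z,\pi}$, and hence $L$, is 1-Lipschitz with respect to $N$.

**Lemma 1.** *Let $\|w\|_1\le B\le C$ and let $s\ge1$ be an integer. There are $v_1,\dots,v_s\in\{0,\pm e_1,\dots,\pm e_d\}$ such that $\hat w=\frac Bs\sum_kv_k$ satisfies $N(\hat w-w)\le\epsilon\sqrt{8\sigma/s}$.*

*Proof.* Draw the $v_k$ independently with $B\,\mathbf Ev_k=w$. For $x\in[-1,1]^d$, the variable $Y=x^\top(\hat w-w)$ satisfies $\mathbf E|Y|\le C/\sqrt s$. By Hoeffding's lemma, it also satisfies $\mathbf Ee^{tY}\le e^{t^2C^2/(2s)}$.

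Let $W$ be the average of the $\ell$ largest values of $|Y|$ over the negatives. For $t>0$, convexity gives

$$e^{t\mathbf EW}\le\frac1\ell\sum_{j=1}^n\mathbf Ee^{t|Y_j|}\le\frac2\beta\,e^{t^2C^2/(2s)}.$$

Optimizing $t$ yields $\mathbf EW\le C\sqrt{2\ln(2/\beta)/s}$. Since $2\ln(2/\beta)>1$, we obtain $\mathbf EN(\hat w-w)\le2\rho C\sqrt{2\ln(2/\beta)/s}=\epsilon\sqrt{8\sigma/s}$. ∎

**Theorem 1.** *On every sample in $[-1,1]^d$, every run of the method stops within $1+(2d+1)^{\lceil128\sigma\rceil}$ iterations.*

*Proof.* The point $(w,\xi)=(0,1)$ is always feasible, so all iterates satisfy $\|w\|_1\le C$. Consider two iterates $(w,\xi)$ and $(w',\xi')$, in this order, at which the method does not stop. Let $H$ be the constraint added at $w$. Then

$$L(w')-\epsilon>\xi'\ge H(w')\ge L(w)-N(w-w')\ge L(w')-2N(w-w').$$

Hence $N(w-w')>\epsilon/2$. By Lemma 1 with $B=C$ and $s=\lceil128\sigma\rceil$, each iterate is within $\epsilon/4$ of one of at most $(2d+1)^s$ points. No two non-stopping iterates can share such a point. ∎

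The exponent has a direct meaning in terms of feature selection.

**Theorem 2.** *Every sample in $[-1,1]^d$ has an $\epsilon$-optimal model with at most $\lceil8\sigma\rceil$ nonzero weights. Under (A), for all large $d$ there is a sample on which every $\epsilon$-optimal model has at least $c\sigma$ nonzero weights, where $c>0$ is absolute.*

*Proof.* For the first claim, apply Lemma 1 to a minimizer $w$ of $J$, with $B=\|w\|_1$ and $s=\lceil8\sigma\rceil$. Here $B\le C$ because $J(0)\le1$, and $\|\hat w\|_1\le\|w\|_1$.

For the second, put the positive at the origin. Take the negatives to be $\zeta/2-\mathbf 1/\lambda$, with every $\zeta\in\{-1,1\}^d$ repeated equally often. In terms of $u=2w/C$,

$$h_\zeta=1-\mathbf 1^\top u+\tfrac\lambda2\zeta^\top u,\qquad J=\tfrac12\|u\|_1+L.$$

At $u=\mathbf 1/d$, (F1) gives $L\le\lambda/(2\beta\sqrt d)$. So $\min J\le\frac12+\epsilon$ for large $d$.

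Let $b_0=\lfloor\log_8(1/\beta)\rfloor$ and $q_0=\lfloor(\lambda/(30\epsilon))^2\rfloor$. Under (A), $b_0q_0\ge c\sigma$. Suppose that $u$ has at most $b_0q_0$ nonzero entries, and split them into $b_0$ groups of size at most $q_0$.

For a group $G$, the sum $\zeta_G^\top u_G$ is symmetric, with second moment $\|u_G\|_2^2$ and fourth moment at most $3\|u_G\|_2^4$. By the Paley–Zygmund inequality, it is at least $\|u_G\|_2/3\ge\|u_G\|_1/(3\sqrt{q_0})$ with probability at least $\frac16(\frac89)^2>\frac18$. The groups are independent, so at least a $\beta$ fraction of the negatives satisfy $h_\zeta\ge1-(1-5\epsilon)\|u\|_1$. By (F1),

$$J\ge\tfrac12\|u\|_1+\big(1-(1-5\epsilon)\|u\|_1\big)_+\ge\tfrac12+\tfrac52\epsilon>\min J+\epsilon.\qquad∎$$

## 4. A MATCHING LOWER BOUND

Theorem 1 merely counts sparse models. Our main result shows that the method can be forced to visit comparably many.

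**Theorem 3.** *Fix $\alpha,\beta,C,\epsilon$ satisfying (A), and let the first iteration select negatives by index. For every sufficiently large $d$, there is a sample in $[-1,1]^d$ of size $O(d)$ on which the method does not stop during its first $T$ iterations, where*

$$T=\Omega\big(d^{\,2^{-41}\sigma}\big).$$

*In each of these iterations the LP solution is unique and is not $\epsilon$-optimal. In each of them except the first, the most-violated constraint is unique. The constants hidden in $O$ and $\Omega$ depend only on $\alpha,\beta,C,\epsilon$.*

**Idea of the Construction.** We make the method traverse a tree of depth $K=\Theta(\sigma)$ and degree $\Theta(\sqrt d)$. A cut that only excludes the current node would be violated by too little to keep the method running. We therefore force each iterate to display a codeword of its node. The cut also charges for agreement with this codeword, which makes the violation large. The code is chosen so that this extra charge never excludes a later node.

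**Parameters.** Put

$$\beta'=\frac{\beta}{1-3\beta},\quad b=\Big\lfloor\log_3\frac1{2\beta'}\Big\rfloor,\quad \nu=\Big\lfloor\frac{\rho C}{2^{18}\epsilon}\Big\rfloor,$$

$$K=b\nu^2,\quad R=2^{11}K,\quad\theta=\frac{b\nu}8,\quad\gamma=\frac{\lambda}{6R}.$$

By (A), we have $\beta'\le1/7$, $b\ge1$, $\nu\ge16$ and $2\le\theta\le K$. Also $3^{b+1}>0.35/\beta$, which gives $\ln(2/\beta)\le4b$. Consequently,

$$K/2\ge2^{-41}\sigma,\qquad \gamma\theta=\frac{\rho C}{96\cdot2^{11}\nu}\ge\frac43\epsilon.\tag{1}$$

### 4.1 Reduction to Lexicographic Search on a Simplex

Let $\Sigma=\{u\ge0:\mathbf 1^\top u=1\}$, and designate some coordinates as *triggers*. The *preferred point* of a nonempty polytope in $\Sigma$ is found by first maximizing the sum of the trigger coordinates, then $u_1$, then $u_2$, and so on.

Given vectors $f_1,\dots,f_n$ and a set $I$ of $\ell$ indices, write $f_I=\frac1\ell\sum_{j\in I}f_j$. We call $f_I^\top u\le0$ the *cut* of $I$.

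**Lemma 2.** *Suppose that $\|f_j\|_\infty\le\lambda/2$ for all $j$ and that $f_1=\dots=f_\ell=0$. For every sufficiently small $\eta>0$, there are a sample in $[-1,1]^d$ and a diagonal change of variables $w\leftrightarrow u$ with the following properties.*

*(i) On $\Sigma$, we have $h_j=f_j^\top u$ and $\frac12-\eta\le\|w\|_1/C\le\frac12$.*

*(ii) Suppose that the working set consists of constraints with $|I|=\ell$, one of which has $I=\{1,\dots,\ell\}$. Suppose also that the set $F$ of points of $\Sigma$ satisfying their cuts is nonempty. Then the LP has a unique solution, in which $\xi=0$ and $u$ is the preferred point of $F$.*

*Proof.* Let $\eta\le1/8$ and $c_i=1-\eta\,\mathbf 1[i\text{ is a trigger}]-\eta^{i+1}\in[\frac34,1]$. Put the positive at the origin, and set

$$w_i=\tfrac C2c_iu_i,\qquad x^-_{j,i}=\frac{f_{j,i}-1}{\lambda c_i}.$$

These features lie in $[-1,1]$ because $\lambda\ge4$. For all $u$ we have $h_j=1-\mathbf 1^\top u+f_j^\top u$, and (i) follows.

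In the variables $(u,\xi)$, the feasible region of the LP does not depend on $\eta$. The objective, divided by $C$, is $\frac12\sum_ic_i|u_i|+\xi$. The constraints imply $\xi\ge(1-\mathbf 1^\top u)_+$. Hence at $\eta=0$ the optimal value is $\frac12$, and the optimal set is exactly $F\times\{0\}$.

Split the feasible region according to the orthant of $u$. On each piece the objective is linear and has bounded sublevel sets, so its minimizers are convex combinations of vertices. There are finitely many vertices, and the objective at each is a polynomial in $\eta$. For small $\eta$, these polynomials are ordered lexicographically by their coefficients.

The constant coefficient selects the vertices of the face $F\times\{0\}$. The remaining coefficients select the preferred point, and only that point. There are finitely many possible working sets, so a single threshold on $\eta$ serves for all of them. ∎

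### 4.2 Calibrating the Average of the Top Negatives

The traversal needs cuts with exactly prescribed right-hand sides. The next lemma obtains them from a finite distribution.

**Lemma 3.** *For each $k\in\{1,\dots,K\}$, there are independent symmetric random variables $\omega_{k,0},\dots,\omega_{k,R}$, each uniform on a finite subset of $[-1,1]$, and a threshold $t_k\ge2\theta$, with the following property. Let $X$ be a sum of $K+k$ further independent signs, let $\zeta$ be one of these signs, and let $\mathcal E_k$ be the event $X+\sum_r\omega_{k,r}>t_k$. Then*

$$\mathbf P(\mathcal E_k)=\beta',\qquad g_k:=\mathbf E[\zeta\mid\mathcal E_k]=\frac{\theta}{K+k-1},\qquad 0\le\mathbf E[\omega_{k,r}\mid\mathcal E_k]\le g_k\quad\text{for all }r.$$

*Proof.* We begin with a continuous model. Let $Y$ be a sum of $R$ signs and let $U$ be uniform on $[-1,1]$, with all variables independent. For $\mu\in[0,1]$, put $Z=X+\mu Y+U$.

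Consecutive values of $X+\mu Y$ differ by at most 2. So the tail function of $Z$ is continuous, and it is strictly decreasing wherever its value lies in $(0,1)$. There is thus a unique $t(\mu)$ with $\mathbf P(Z>t(\mu))=\beta'$. Both $t(\mu)$ and $g(\mu)=\mathbf E[\zeta\mid Z>t(\mu)]$ are continuous in $\mu$.

*The threshold.* A sum of $\nu^2$ signs has atoms of mass at most $1/\nu$, of which at most $\nu/4+1$ lie in $[-\nu/4,\nu/4]$. It therefore exceeds $\nu/4$ with probability at least $1/3$. Using $b$ disjoint groups, the first $K$ signs of $X$ sum to more than $2\theta$ with probability at least $3^{-b}$. The rest of $Z$ is symmetric and independent of them. Hence $\mathbf P(Z>2\theta)\ge3^{-b}/2\ge\beta'$, and $t(\mu)\ge2\theta$.

*The endpoints.* At $\mu=0$,

$$(K+k-1)\,g(0)=\mathbf E[Z-\zeta-U\mid Z>t(0)]\ge2\theta-2\ge\theta.$$

At $\mu=1$, all $N_0=K+k+R$ signs are exchangeable. On any event of probability $\beta'$, their sum has conditional mean at most $\sqrt{2N_0\ln(1/\beta')}$. This follows from Jensen's inequality and the bound $\mathbf Ee^{a(X+Y)}\le e^{a^2N_0/2}$. Thus $g(1)\le\sqrt{8b/R}$, and

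$$(K+k-1)\,g(1)\le2K\sqrt{8b/R}=\theta.$$

By continuity, some $(\mu,t)$ with $\mu\in[0,1]$ solves

$$\mathbf P(Z>t)=\beta',\qquad (K+k-1)\,\mathbf E\big[\zeta\,\mathbf 1(Z>t)\big]=\beta'\theta.\tag{2}$$

*Discretization.* Given all the signs, the probability of $Z>t$ is $(X+\mu Y+1-t)/2$, clipped to $[0,1]$. Both equations in (2) are therefore piecewise affine with rational data. Their solution set is a nonempty finite union of rational polyhedra, so it contains a rational point $(\mu,t_k)$.

At this point, all the clipped probabilities are multiples of $1/M$ for some integer $M$. Divide $[-1,1]$ into $M$ equal intervals, and replace $U$ by a uniform choice among their midpoints. No clipped probability changes, so (2) still holds. Let $\omega_{k,0}$ be this discrete variable, and let $\omega_{k,1},\dots,\omega_{k,R}$ be $\mu$ times the signs of $Y$.

*The last inequality.* Write $\omega_{k,r}=a\zeta'$, where $a=|\omega_{k,r}|\le1$ and $\zeta'$ is an independent sign. Condition on $a$ and on all other variables except $\zeta$ and $\zeta'$. The event $\mathcal E_k$ is increasing in $\zeta'$, so $\mathbf E[\zeta'\mathbf 1_{\mathcal E_k}]\ge0$. If the event holds at $(\zeta,\zeta')=(-1,1)$, it also holds at $(1,-1)$, so $\mathbf E[(\zeta-\zeta')\mathbf 1_{\mathcal E_k}]\ge0$. Hence $0\le\mathbf E[a\zeta'\mathbf 1_{\mathcal E_k}]\le\mathbf E[\zeta\mathbf 1_{\mathcal E_k}]$. Averaging completes the proof. ∎

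### 4.3 A Coded Tree Traversal

Let $D\ge K+R+1$ be a power of two, and let $\mathbb F$ be the field with $D$ elements, ordered arbitrarily. Take a Cauchy matrix $G=(G_{ra})$ over $\mathbb F$, with rows $0\le r\le R$ and columns $1\le a\le K$. Every square submatrix of a Cauchy matrix is nonsingular [5].

A *node* of depth $k\in\{1,\dots,K\}$ is a string $v\in\mathbb F^k$. Its code symbols are $s_r(v)=\sum_{a\le k}G_{ra}v_a$. They have the following property.

- **(F3)** Two nodes of equal depth that differ in $e\ge1$ positions agree in at most $e-1$ code symbols.

Indeed, agreement in $e$ symbols would give a singular $e\times e$ submatrix of $G$.

We list the nodes in postorder. Thus $v'$ precedes $v$ if it properly extends $v$, or if it is smaller at the first position where the two differ.

**The Polytope.** Let $P$ have nonnegative variables $p_{a,i}$, $y_{a,r,s}$ and $q_{a,r,s,i}$, for $1\le a\le K$, $0\le r\le R$ and $i,s\in\mathbb F$. With the convention $q_{K+1,r,s,i}=0$, its equations are

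$$\sum_iq_{1,r,s,i}=\mathbf 1[s=0],\qquad \sum_sq_{a,r,s,i}=p_{a,i},$$

$$\sum_iq_{a,r,\,s-G_{ra}i,\,i}=y_{a,r,s}+\sum_iq_{a+1,r,s,i}.$$

For each $r$, these equations describe a unit flow starting in state $0$. In layer $a$, the arc labeled $i$ leads from state $s$ to state $s+G_{ra}i$ and carries $q_{a,r,s,i}$. The arcs labeled $i$ together carry $p_{a,i}$. After layer $a$, the amount $y_{a,r,s}$ exits at state $s$. In particular, on $P$,

$$\textstyle\sum p\le K,\qquad\sum y=R+1,\qquad\sum q\le K(R+1).\tag{3}$$

For a node $v$ of depth $k$, set $p_{a,v_a}=1$ for $a\le k$ and set all other $p$-variables to zero. This determines a unique point $o(v)\in P$, because each flow must follow the labels of $v$ and then exit. The only nonzero $y$-variables of $o(v)$ are $y_{k,r,s_r(v)}=1$.

Order the variables with the $p_{a,i}$ first, by increasing $a$ and then increasing $i$.

**Lemma 4.** *Fix numbers $c_{k,r}\in[0,1]$. To each node $v$ of depth $k$, associate the inequality*

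$$\sum_{a\le k}p_{a,v_a}+\sum_{r=0}^Rc_{k,r}\,y_{k,r,s_r(v)}\le k-1.\tag{4}$$

*Then $o(v)$ is the lexicographically largest point of $P$ that satisfies the inequalities of all nodes preceding $v$.*

*Proof.* We first check feasibility. Let $v'$ precede $v$, so that $v'$ is not a prefix of $v$, and evaluate its inequality at $o(v)$. If the depths differ, all the $y$-terms and at least one $p$-term vanish, so the inequality holds. If both depths equal $k$ and the nodes differ in $e$ positions, then by (F3) the left side is at most $(k-e)+(e-1)=k-1$.

For optimality, we proceed by induction on $a$. Suppose that a feasible point agrees with $o(v)$ in the $p$-variables of the layers before $a$, where $a\le k$. For $i<v_a$, the node $(v_1,\dots,v_{a-1},i)$ precedes $v$, and its inequality forces $p_{a,i}=0$. The next variable $p_{a,v_a}$ is at most 1. This value is attained by $o(v)$, and it forces the rest of the layer to vanish.

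If $k<K$, all children of $v$ precede $v$, and their inequalities force layer $k+1$ to vanish. No flow then reaches later layers. The largest point therefore has the same $p$-variables as $o(v)$, and so equals $o(v)$. ∎

## 5. THE HARD SAMPLE: PROOF OF THEOREM 3

### 5.1 Construction

**Coordinates.** Let $\tau=1/(K+2R+2)$. The *main* coordinates of $u$ are $\tau p$, $\tau y$, $\tau q/K$ and one slack coordinate, in this order. By (3), each point of $P$ corresponds to exactly one point of the simplex on these coordinates.

We make any affine function of $(p,y,q)$ linear in $u$ by multiplying its constant term by the sum of the main coordinates. The $E=(R+1)(2K+1)D$ equations of $P$ then state that certain linear forms vanish. List these forms and their negatives as $A_1(u),\dots,A_{2E}(u)$.

Finally, place $2E$ trigger coordinates $u_1,\dots,u_{2E}$ before the main ones. The total dimension is $\Theta(D^2)$.

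**Negatives.** We define three groups of vectors $f_j$.

*Group 1* consists of the first $\ell$ negatives, with $f_j=0$.

*Group 2* has $2\ell$ negatives. Take a Sylvester–Hadamard matrix whose order is the least power of two exceeding $2E$. Let $\psi_1,\dots,\psi_{2E}$ be the entries, in a uniformly random column, of $2E$ fixed nonconstant rows. The group realizes the distribution of

$$f^\top u=\sum_{e=1}^{2E}\psi_e\big(u_e+\delta A_e(u)\big),$$

where $\delta>0$ is small enough that $\delta\sum_e|A_e(u)|\le\epsilon$ on $\Sigma$.

*Group 3* has $n-3\ell$ negatives. Let $(\chi_i)_{i\in\mathbb F}$ be a uniformly random column of a Hadamard matrix of order $D$, so that $\mathbf E\chi_i\chi_{i'}=\mathbf 1[i=i']$. Let $X_0$ be a sum of $K$ signs, let $\zeta_1,\dots,\zeta_K$ be signs, and let the $\omega_{a,r}$ be as in Lemma 3. Take all of these to be independent. The group realizes the distribution of

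$$f^\top u=\gamma\Big[X_0-\theta+\sum_a\zeta_a\sum_i\chi_i\,p_{a,i}+\sum_{a,r}\omega_{a,r}\sum_s\chi_s\,y_{a,r,s}\Big].\tag{5}$$

Its trigger coefficients are zero.

**Size and Range.** Each of the two distributions comes from a uniform probability space whose size is $D$ times an integer independent of $D$. Since $\alpha$ and $\beta$ are rational, we can realize both exactly, with $n\alpha$ and $n\beta$ integers, by taking $n$ to be a suitable constant multiple of $D$.

The coefficients in Group 2 have magnitude at most 1. Those in Group 3 have magnitude at most $\gamma(K+\theta+1/\tau)\le3R\gamma=\lambda/2$. Lemma 2 therefore provides a sample.

### 5.2 The Run of the Method

**The First Iteration.** The iterate is $w=0$, with $\xi=0$ and $L=1$. The method adds the constraint with $I=\{1,\dots,\ell\}$. Lemma 2 determines all the later iterates considered below.

**Trigger Iterations.** We claim that the next $2E$ iterates are the trigger vertices of $\Sigma$, in order, and that the cut added at vertex $e$ is

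$$u_e+\delta A_e(u)\le0.\tag{6}$$

Suppose that this holds for the triggers before $e$. Vertex $e$ satisfies their cuts, so the preferred point has all its mass on triggers. For such a point, the earlier cuts force $u_1=\dots=u_{e-1}=0$. The preferred point is therefore vertex $e$.

At this vertex, exactly $\ell$ negatives have $h_j=1$, namely those in Group 2 with $\psi_e=1$. All others have $h_j\le0$. By (F2), the unique most-violated constraint averages these $\ell$ negatives, and its violation is $1>\epsilon$. Since $\mathbf E[\psi_{e'}\mid\psi_e=1]=\mathbf 1[e'=e]$, its cut is (6). This proves the claim.

The forms $A_e$ come in opposite pairs. On $\Sigma$, the cuts (6) together therefore say exactly that all triggers and all $A_e(u)$ vanish. The remaining points of $\Sigma$ are the points of $P$.

**Tree Iterations.** We next show that at $o(v)$, for a node $v$ of depth $k$, the method does not stop and adds a cut of the form (4).

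At this point, Groups 1 and 2 have $h_j\le\epsilon$. For Group 3, put

$$\tilde\zeta_a=\zeta_a\chi_{v_a}\quad(a\le k),\qquad\tilde\omega_{k,r}=\omega_{k,r}\chi_{s_r(v)}.$$

Then (5) evaluates to $\gamma(Z-\theta)$, where

$$Z=X_0+\sum_{a\le k}\tilde\zeta_a+\sum_r\tilde\omega_{k,r}.$$

By symmetry, for each fixed $\chi$ the summands of $Z$ have the joint law described in Lemma 3. In particular, they are independent of $\chi$.

Exactly $\beta'(n-3\ell)=\ell$ members of Group 3 have $Z>t_k$. By (1), their values satisfy $h_j>\gamma\theta\ge4\epsilon/3$. They are thus strictly above all other negatives. By (F2), they give the unique most-violated constraint, and $L>4\epsilon/3$.

To find its cut, take the expectation of (5) conditional on $Z>t_k$.

- The term $X_0$ contributes $Kg_k$.
- For $a\le k$, the coefficient of $p_{a,i}$ is $\tilde\zeta_a\chi_{v_a}\chi_i$. Its conditional mean is $g_k\mathbf 1[i=v_a]$.
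- Similarly, the coefficient of $y_{k,r,s}$ has conditional mean $g_kc_{k,r}\mathbf 1[s=s_r(v)]$, where $c_{k,r}=\mathbf E[\omega_{k,r}\mid\mathcal E_k]/g_k\in[0,1]$.
- The variables $\zeta_a$ with $a>k$ and $\omega_{a,r}$ with $a\ne k$ have mean zero and are independent of $(Z,\chi)$. They contribute nothing.

By Lemma 3, $Kg_k-\theta=-(k-1)g_k$. On $P$, the cut is therefore

$$\gamma g_k\Big[\sum_{a\le k}p_{a,v_a}+\sum_rc_{k,r}\,y_{k,r,s_r(v)}-(k-1)\Big]\le0,$$

which is (4), because $g_k>0$.

Lemmas 2 and 4 now show, by induction along the postorder, that the method visits $o(v)$ for every node $v$. This accounts for more than $D^K$ iterations.

### 5.3 Suboptimality and the Iteration Count

Consider the point of $\Sigma$ that is uniform on the triggers. There Groups 1 and 3 have $h_j=0$, and the mean of $h_j^2$ over Group 2 is $1/(2E)$. By (F1) and Lemma 2(i),

$$\min J\le\tfrac12+2/\sqrt{2E}.$$

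The first iterate has $J=1$. Every other iterate described above has $J\ge\frac12-\eta+\frac43\epsilon$. For large $D$ and small $\eta$, none of them is $\epsilon$-optimal.

Given a large $d$, choose the largest power of two $D$ for which the construction has at most $d$ coordinates. Pad the sample with zero features, which receive zero weight in every LP solution. Then $D=\Theta(\sqrt d)$, the sample has size $O(d)$, and by (1),

$$T>D^K=\Omega(d^{K/2})=\Omega\big(d^{\,2^{-41}\sigma}\big).\qquad∎$$

## 6. CONCLUSION

Under condition (A), the worst-case iteration count of the $\ell_1$-regularized cutting-plane method for $\mathrm{SVM}^{\mathrm{tight}}_{\mathrm{pAUC}}$ is a polynomial in $d$ of degree $\Theta(\sigma)$. Up to constants, this degree is the number of features that an $\epsilon$-optimal model may need. In particular, no choice of exact LP solver gives the method an iteration bound polynomial in the dimension, the sample size, $C$ and $1/\epsilon$. This supports the decision in [6] to train sparse models by a subgradient method.

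The lower bound concerns the algorithm and not the underlying convex problem. It also uses exact arithmetic and very small differences between feature scales. We have not shown that it persists under random perturbation of the data, or that the same exponent is attained for $\beta>1/10$.

## 7. REFERENCES

[1] E. Balas and R. Jeroslow. Canonical cuts on the unit hypercube. *SIAM Journal on Applied Mathematics*, 23(1):61–69, 1972.

[2] A. Charnes. Optimality and degeneracy in linear programming. *Econometrica*, 20(2):160–170, 1952.

[3] J. Feldman. *Decoding Error-Correcting Codes via Linear Programming*. PhD thesis, MIT, 2003.

[4] J. E. Kelley. The cutting-plane method for solving convex programs. *Journal of the SIAM*, 8(4):703–712, 1960.

[5] F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*, Chapter 11. North-Holland, 1977.

[6] H. Narasimhan and S. Agarwal. $\mathrm{SVM}^{\mathrm{tight}}_{\mathrm{pAUC}}$: A new support vector method for optimizing partial AUC based on a tight convex upper bound. In *KDD*, 2013.

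[7] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[8] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[9] S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20(6):2807–2832, 2010.

[10] M. K. Warmuth, K. Glocer, and G. Rätsch. Boosting algorithms for maximizing the soft margin. In *NIPS*, 2007.

[11] J. K. Wolf. Efficient maximum likelihood decoding of linear block codes using a trellis. *IEEE Transactions on Information Theory*, 24(1):76–80, 1978.

[12] B. H. Zhang and T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. arXiv:2405.06797, 2024.

[13] T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2:527–550, 2002.

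[14] X. Zhang, A. Saha, and S. V. N. Vishwanathan. Lower bounds on rate of convergence of cutting plane methods. In *NIPS*, 2010.
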